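# A Short Proof of the van der Sluis–van der Vorst Bound for Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

**Summary.** For Conjugate Gradients (CG) applied in exact arithmetic to a symmetric positive definite system, van der Sluis and van der Vorst bounded the error after $i+j$ steps by a fixed factor times the error after $j$ steps of a comparison process. That process starts from the $i$-th error with some eigenvector components removed. Each removed eigenvalue is paired with its own Ritz value of step $i$, and the factor is finite if none of these equals a retained eigenvalue. Under these conditions we prove the bound without forming or factoring the residual polynomial of the original process. The components are removed by adding Ritz vectors to the error, and the only fact needed about these vectors is a dimension count.

*Subject Classification:* AMS (MOS): 65F10.

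## 1. Introduction and Outline

This paper gives a simpler proof of the main theorem of van der Sluis and van der Vorst [10, Theorems 3.1 and 5.1] on the superlinear convergence of CG.

Throughout, the matrix $A$ is real, symmetric and positive definite, and the arithmetic is exact.

Concus, Golub and O'Leary [1] observed that CG speeds up as the Ritz values approach the extreme eigenvalues. The theorem in [10] makes this precise. From step $i$ on, the error exceeds that of a process lacking the corresponding eigenvector components by at most a fixed factor, which depends only on eigenvalues and Ritz values.

The proofs known to us all follow the original one. The $i$-th error is written as a polynomial in $A$ applied to the initial error, the zeros of this polynomial are identified as the Ritz values, and some of the zeros are exchanged for eigenvalues. The same exchange is used for GMRES [11], MINRES [9] and block CG [7]. Simoncini and Szyld [8] work with subspaces instead, but they obtain a different estimate, which involves the angle to an invariant subspace.

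We start from the familiar fact that the residual of a Ritz pair is parallel to the CG residual (cf. [3, 4, 5]). With the Ritz vector $y$ suitably scaled, the $i$-th error $e_i$ therefore satisfies $Ae_i=(A-\theta)y$. Adding $(\theta/\lambda-1)y$ to $e_i$ turns the right-hand side into $(\theta/\lambda)(A-\lambda)y$. The component belonging to the eigenvalue $\lambda$ is then gone, and the factor of [10] can be read off from the others.

In what follows we:

- prove the bound for one removed component by this calculation;
- prove it for any set of removed components by adding one Ritz vector for each, provided the Ritz values used are distinct and differ from the retained eigenvalues;
- check that these provisos lose nothing of the theorem in [10], and say which steps of the earlier proof have been dropped and which have been kept.

The bound itself is that of [10]; what we contribute is the derivation. A small example concludes the paper.

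## 2. Definitions and Basic Properties

We use the minimizing property of CG as its definition. Apart from that, only elementary linear algebra is assumed.

### 2.1. The CG Iterates

Let $Ax=b$ and let $x_0$ be a starting vector. For the iterates $x_n$ we write $e_n=x-x_n$ and $r_n=Ae_n$. Put $K_n=\operatorname{span}(r_0,Ar_0,\dots,A^{n-1}r_0)$ and $\|v\|_A=(Av,v)^{1/2}$. The CG method [2] is characterized by

$$e_n \text{ is the vector of least } A\text{-norm in } e_0+K_n. \tag{2.1}$$

Thus $e_n$ is $A$-orthogonal to $K_n$. Since also $A(e_0+K_n)\subset K_{n+1}$, we have

$$r_n\in K_{n+1},\qquad r_n\perp K_n. \tag{2.2}$$

### 2.2. Eigenvector Components

Write $r_0=\sum_{k=1}^m\mu_kz_k$, where all $\mu_k\ne0$ and the $z_k$ are orthonormal eigenvectors of $A$ with eigenvalues $\lambda_1<\dots<\lambda_m$. All errors, residuals and Ritz vectors below lie in the span of the $z_k$. With $[v]_k=(v,z_k)$, such vectors satisfy

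$$\|v\|_A^2=\sum_k\lambda_k[v]_k^2. \tag{2.3}$$

The vectors $r_0,\dots,A^{m-1}r_0$ are independent (Vandermonde). Hence $e_n=0$ exactly when $n\ge m$. From now on we fix a step $i<m$.

### 2.3. The Comparison Process

Let $S\subset\{1,\dots,m\}$ be the set of indices to be removed. The *comparison process* is CG for $Ax=b$ with initial error

$$\bar e_0=\sum_{k\notin S}[e_i]_k\,z_k .$$

By (2.1), its $j$-th error has the form

$$\bar e_j=\bar q(A)\bar e_0,\qquad \deg\bar q\le j,\quad \bar q(0)=1. \tag{2.4}$$

### 2.4. Ritz Vectors and the CG Residual

A number $\theta$ is a *Ritz value* of step $i$, with *Ritz vector* $v$, if $0\ne v\in K_i$ and $(A-\theta)v\perp K_i$. Then $\theta=(Av,v)/(v,v)>0$.

**Property 2.5.** *If $i<m$ and $\theta$ is a Ritz value of step $i$, then $(A-\theta)y=r_i$ for some $y\in K_i$.*

*Proof.* Let $v$ be a Ritz vector for $\theta$. Both $(A-\theta)v$ and $r_i$ lie in the orthogonal complement of $K_i$ in $K_{i+1}$, which is a line. The first is nonzero, because $r_0,\dots,A^ir_0$ are independent and $A-\theta$ raises the highest power of $A$ occurring in $v$. So a multiple of $v$ serves as $y$. □

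Since $A-\theta$ maps the Ritz vectors for $\theta$ one-to-one into a line, each Ritz value is simple. We number them $\theta_1<\dots<\theta_i$, as in [10].

## 3. Results

### 3.1. Main Theorem, First Version

We begin with one removed component. This is Theorem 3.1 of [10].

**Theorem 3.1.** *Let $1\le i<m$ and $S=\{1\}$. Suppose that $\theta_1$ is none of $\lambda_2,\dots,\lambda_m$, and put*

$$F=\frac{\theta_1}{\lambda_1}\max_{k\ge2}\left|\frac{\lambda_k-\lambda_1}{\lambda_k-\theta_1}\right| .$$

*Then for all $j\ge0$*

$$\|e_{i+j}\|_A\le F\,\|\bar e_j\|_A\le F\,\frac{\|\bar e_j\|_A}{\|\bar e_0\|_A}\,\|e_i\|_A. \tag{3.2}$$

*Proof.* Take $y$ from Property 2.5 for $\theta_1$, and put $w=e_i+(\theta_1/\lambda_1-1)y$. Then

$$Ae_i=(A-\theta_1)y,\qquad Aw=\frac{\theta_1}{\lambda_1}(A-\lambda_1)y .$$

Comparing components, we find

$$w\in e_0+K_i,\qquad |[w]_k|\le F\,|[\bar e_0]_k|\quad\text{for all }k. \tag{3.3}$$

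Since $Aw\in K_{i+1}$, the polynomial of (2.4) satisfies $\bar q(A)w\in w+K_{i+j}=e_0+K_{i+j}$. Hence, by (2.1) and (2.3),

$$\|e_{i+j}\|_A\le\|\bar q(A)w\|_A\le F\,\|\bar q(A)\bar e_0\|_A=F\,\|\bar e_j\|_A. \tag{3.4}$$

The case $j=0$ shows that $\bar e_0\neq0$, and the second inequality in (3.2) follows from $\|\bar e_0\|_A\le\|e_i\|_A$. □

*Note.* We move from $e_i$ along the Ritz vector until the $z_1$-component vanishes. The vector $y$ need not be close in direction to $z_1$.

### 3.2. Main Theorem, General Version

The passage from (3.3) to (3.2) is valid for any $S$ and $F$. For several removed components, only $w$ has to be chosen anew.

**Theorem 3.5.** *Let $i<m$. To each $s\in S$ assign a Ritz value $\tau_s$ of step $i$. Suppose that the $\tau_s$ are distinct and that none of them equals a $\lambda_k$ with $k\notin S$. Then (3.2) holds for all $j\ge0$ with*

$$F=\max_{k\notin S}|\phi(\lambda_k)|,\qquad \phi(t)=\prod_{s\in S}\frac{1-t/\lambda_s}{1-t/\tau_s}. \tag{3.6}$$

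*Proof.* The function $(\phi(t)-1)/t$ vanishes at infinity, and its poles are simple and lie among the $\tau_s$. Its partial fraction expansion gives

$$\phi(t)=1+\sum_{s\in S}\alpha_s\,\frac{t}{t-\tau_s}.$$

Take $y_s$ from Property 2.5 for $\tau_s$, so that

$$(\lambda_k-\tau_s)[y_s]_k=\lambda_k[e_i]_k, \tag{3.7}$$

and put $w=e_i+\sum_{s\in S}\alpha_sy_s\in e_0+K_i$.

If $\lambda_k$ is none of the $\tau_s$, then (3.7) gives $[w]_k=\phi(\lambda_k)[e_i]_k$. This is zero for $k\in S$, and at most $F|[\bar e_0]_k|$ in modulus for $k\notin S$.

If $\lambda_k=\tau_s$, then $k\in S$, so this pole of $\phi$ cancels and $\alpha_s=0$. Moreover, (3.7) gives $[e_i]_k=0$, and then $[y_{s'}]_k=0$ for $s'\ne s$. Thus $[w]_k=0$.

So $w$ satisfies (3.3), and (3.2) follows as before. □

*Note.* Theorem 5.1 of [10] removes the $l$ lowest and the $r$ highest components, where $l+r\le i$ (cf. 4.1). It pairs $\lambda_s$ with $\theta_s$ for $s\le l$, and $\lambda_{m+1-s}$ with $\theta_{i+1-s}$ for $s\le r$. Its factor $F_{i,l,r}$ is the maximum of

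$$\prod_{s=1}^{l}\frac{\theta_s(\lambda_{l'}-\lambda_s)}{\lambda_s\,|\lambda_{l'}-\theta_s|}\ \prod_{s=1}^{r}\frac{\theta_{i+1-s}(\lambda_{m+1-s}-\lambda_{m-r'})}{\lambda_{m+1-s}\,|\theta_{i+1-s}-\lambda_{m-r'}|},$$

with $l'$ and $r'$ varying independently over ranges that include all $l'>l$ and $r'\ge r$. For $l<k\le m-r$, the choice $l'=k$, $r'=m-k$ gives $|\phi(\lambda_k)|$. Hence $F\le F_{i,l,r}$, and Theorem 3.5 contains that theorem.

## 4. Discussion

### 4.1. The Hypotheses

(a) If $i\ge m$, then $e_{i+j}=0$ and there is nothing to bound.

(b) If a chosen Ritz value equals a retained eigenvalue, the factor in [10] is infinite and no bound is asserted. Coincidence with a *removed* eigenvalue is allowed in Theorem 3.5.

(c) For the pairing of [10], the $\tau_s$ are distinct exactly when $l+r\le i$. This condition is tacit in [10], and it cannot be dropped. Indeed, let $i<l+r\le m$ and $j=m-l-r$. Then $\bar e_j=0$, because $\bar e_0$ has at most $j$ nonzero components. But $e_{i+j}\ne0$, because $i+j<m$. So no finite factor exists in that case.

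### 4.2. Comparison with the Earlier Proof

(a) The argument in [10] reaches its trial vector in four steps:

1. No Ritz vector is orthogonal to $r_0$ [10, (2.7)].
2. The polynomial $R_i$ with $e_i=R_i(A)e_0$ is transferred to the compression of $A$ to $K_i$.
3. Diagonalizing this compression and using step 1 identifies all $i$ zeros of $R_i$, and so factors it [10, Property 2.8].
4. Zeros are exchanged to obtain a new polynomial $q$, and the errors are expanded in terms of $R_i$, $q$ and $e_0$ [10, (3.4)–(3.9)].

The Cayley–Hamilton theorem can replace step 1 and the diagonalization (cf. [6]). The compression, the factorization and the exchange then remain.

In our proof these steps are replaced by the dimension count in Property 2.5 and one linear combination. Neither $R_i$, nor the compression, nor the Ritz values outside the pairing enter. For several components the price is a partial fraction expansion and the short treatment of the case $\lambda_k=\tau_s$.

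(b) The final estimate (3.4) is that of [10], and so is the idea of restarting from a vector in $e_0+K_i$ that lacks the unwanted components. In fact our $w$ equals their $q(A)e_0$, and Property 2.5 is the vector counterpart of $R_i(\theta)=0$. The simplification lies in how $w$ is produced and shown to lie in $e_0+K_i$. The method of [10] would also give the factor (3.6) for arbitrary $S$.

### 4.3. What Is Needed from the First $i$ Steps

Because $Ay_s=\tau_sy_s+r_i$, the vector $\bar q(A)w$ in (3.4) lies in

$$e_i+\operatorname{span}(y_s:s\in S)+\operatorname{span}(r_i,Ar_i,\dots,A^{j-1}r_i).$$

Under the hypotheses of Theorem 3.5, the bound therefore also holds for the vector of least $A$-norm in this set. One may discard all of $K_i$ except the paired Ritz vectors. Search spaces of this form are due to Morgan [3, 4].

## 5. A Numerical Illustration

Take $A=\operatorname{diag}(1,3,4)$, $r_0=(3,1,2)^T$, $i=1$ and $S=\{1\}$. Then $\theta_1=2$ and $F=4$, and

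$$e_1=\left(\tfrac32,-\tfrac16,-\tfrac12\right)^T,\qquad y=-\tfrac12r_0,\qquad w=e_1+y=\left(0,-\tfrac23,-\tfrac32\right)^T .$$

The Ritz vector makes an angle of about $37^\circ$ with the $z_1$-axis, yet it removes the first component exactly. The other two components are multiplied by $\phi(3)=4$ and $\phi(4)=3$. For $j=1$ the first inequality in (3.2) reads

$$\|e_2\|_A=\frac{3}{11}\approx0.273\ \le\ \frac{4}{\sqrt{201}}\approx0.282 .$$
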